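# The Price of Certainty in Exact Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries must be observed to be *certain* of a completed low-rank matrix. The target is an $m\times n$ matrix of rank at most $r$. Nonzero vectors of its column and row spaces have at least $k$ and $t$ nonzero coordinates, respectively. Ramazanli and Póczos gave efficient randomized algorithms for this class, but their deterministic algorithm reads $m-k+1$ entries of every column. Put
$$\Phi(s)=mn\cdot\min\Big\{1,\ \frac{s+\log(m/k)}{t}+\frac{s+\log(n/t)}{k}\Big\}.$$
We show that the deterministic observation complexity is $\Theta(\Phi(r))$. We also find the cost of certainty for each individual input. For *every* target of rank $q<r$, the smallest set of entries that determines it within the class has size $\Theta(q(m+n)+\Phi(r-q))$. One algorithm, which never errs and is not told $q$, attains this bound in expectation on all such targets. The lower bounds assume that $(k+r)/m$ and $(t+r)/n$ are bounded away from one. Finally, for $n\times n$ matrices of rank $r$ with both coherences at most $\mu$, where $16\le\mu\le n/r$, the deterministic complexity is $\Theta(\min\{n^2,\mu rn\log(\mu r)\})$.

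## 1 Introduction

This paper studies adaptive matrix completion when no probability of error is allowed. When entries come from costly experiments, one wants to stop measuring as soon as the observed entries prove the completion correct. We ask when that moment comes.

Adaptive sampling for exact completion was developed by Krishnamurthy and Singh (2013, 2014). Balcan and Zhang (2016) reduced its cost to $O(\mu rn\log(r/\epsilon))$ for $n\times n$ matrices with column coherence $\mu$ and failure probability $\epsilon$. Ramazanli and Póczos (2020) replaced coherence by the support sizes $k$ and $t$ of the sparsest vectors of the column and row spaces. Their algorithm **ERR** uses
$$(m+n-r)r+O\Big(\frac{mn}{k}\min\Big\{\log\frac r\epsilon,\ \frac{r+\log(1/\epsilon)}{t}\Big\}\Big)\tag{1}$$
observations. When the rank is unknown, their algorithm **ERRE** stops once it has found nothing new for a while, and it may stop too early. They also show that $m-k+1$ entries decide with certainty whether a column is new, and that this threshold is tight. The resulting deterministic algorithm reads a constant fraction of the matrix unless $k$ is very close to $m$.

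That threshold concerns one column at a time. However, if one new column exists, then at least $t$ exist, and it is enough to catch any of them. So we ask: **what does certainty cost when both sparsest vectors are taken into account?**

**Our Contributions.**

- We determine the deterministic observation complexity up to a constant factor (Theorem 3). When $k$ and $t$ are constant fractions of $m$ and $n$, it is $O(r(m+n))$, the order of the degrees of freedom.
- We give a stopping rule that is never wrong and is optimal on every input whose rank is below the given bound (Theorem 5). It is within a constant factor even of an observer who knows the matrix and only has to exhibit entries that determine it.
- We determine the deterministic complexity under the usual coherence assumptions (Theorem 6). A simple special case is that $O(rn\log(2r))$ entries recover every $n\times n$ rank-$r$ matrix of bounded coherence.

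**Related Work.** A one-sided version of the sparsest-vector condition appears as *stability* in Zhu, So and Ye (2009). Ramazanli (2022) obtains (1) with one pass over the columns followed by a final reading of rows. These algorithms are randomized.

For passive sampling, Hariri (2026a) and Yan et al. (2026) show that $O(\mu rn\log n)$ uniform entries suffice. For $r\ge2$, Hariri (2026b) shows that the best random nonadaptive design needs $\Theta(\min\{n^2,\mu rn\log r\})$ entries, and that deterministic nonadaptive designs need $\Theta(n^2)$. Guarantees for small fixed patterns therefore assume more than incoherence. Those based on expanders use at least order $r^2$ entries per column (Bhojanapalli and Jain, 2014; Burnwal and Vidyasagar, 2019). Those of Pimentel-Alarcón, Boston and Nowak (2015) concern generic matrices. We know of no earlier tight bound for deterministic adaptive completion at general rank in either parametrization.

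Several ideas in the proofs come from elsewhere.

- At rank one, Theorem 2 is the known bound for dispersers (Kővári, Sós and Turán, 1954; Radhakrishnan and Ta-Shma, 2000).
- Heintz and Schnorr (1980) used Bézout's inequality to show that random tests work for a whole algebraic family. Lemma 9 is an argument of this kind.
- Lemma 10 is inspired by the orthogonal representations of Lovász, Saks and Schrijver (1989).
- Lemma 7 uses the standard generic representation of a union of matroids.
- Describing a sparse low-rank matrix by sparse row and column bases, as in Appendix E, is due to Golovnev, Regev and Weinstein (2018). Alon et al. (2020) used it over the reals.

## 2 Preliminaries

**Notations.** Matrices are real, logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $M_{R:C}$ for the submatrix on rows $R$ and columns $C$, and omit $R$ or $C$ when it is unrestricted. The number of nonzero entries of a vector or matrix is $\|\cdot\|_0$. A *position* is an element of $[m]\times[n]$.

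### 2.1 Problem Setup

**Sparsity-number.** Following Ramazanli and Póczos, the *nonsparsity-number* of a subspace $\mathbb U\subseteq\mathbb R^m$ is
$$\psi(\mathbb U)=\min\{\|x\|_0: x\in\mathbb U,\ x\ne0\},$$
and its *sparsity-number* is $m-\psi(\mathbb U)$. We set $\psi(\{0\})=\infty$.

Fix positive integers $k\le m$, $t\le n$ and $r\le\min\{m,n\}$. Let $\mathcal M(s)$ be the class of $m\times n$ matrices of rank at most $s$ whose column space $\mathbb U$ and row space $\mathbb V$ satisfy $\psi(\mathbb U)\ge k$ and $\psi(\mathbb V)\ge t$. An algorithm is given $r,k,t$ and observes entries of an unknown $M\in\mathcal M(r)$.

Our upper bounds hold for all parameters. The lower bounds involving $\Phi$ assume that, for some $\gamma\in(0,1)$,
$$k+r\le(1-\gamma)m\qquad\text{and}\qquad t+r\le(1-\gamma)n.\tag{2}$$

**Coherence.** An $r$-dimensional subspace $\mathbb U\subseteq\mathbb R^m$ with orthogonal projector $\mathcal P_{\mathbb U}$ has coherence $\mu(\mathbb U)=\frac mr\max_i\|\mathcal P_{\mathbb U}e_i\|^2$.

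**Certificates.** A set $\Omega$ of positions is a *certificate* for $M$ if no other member of $\mathcal M(r)$ agrees with $M$ on $\Omega$. An algorithm is *errorless* if no run on a member of $\mathcal M(r)$ gives a wrong output.

Every completed run of an errorless algorithm observes a certificate. Otherwise the same coin tosses would give the same output on two different inputs.

### 2.2 Matrix Completion with Adaptive Sampling

We use the basic step of **ERR**, known in numerical analysis as cross approximation (Bebendorf, 2000). Suppose that the rows $R$ and the columns $C$ have been fully observed and that $M_{R:C}$ is nonsingular. Define the estimate and the *residual* by
$$\widehat M=M_{:C}\,M_{R:C}^{-1}\,M_{R:},\qquad E=M-\widehat M.$$
Initially $R=C=\emptyset$ and $\widehat M=0$. The residual is known at every observed position.

**Lemma 1.** *The residual has rank $\operatorname{rank}M-|R|$, and its column and row spaces lie in those of $M$. If $E_{ij}\neq0$, then $i\notin R$, $j\notin C$, and $M_{R\cup\{i\}:C\cup\{j\}}$ is nonsingular.*

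To *pivot* at such a position means to observe row $i$ and column $j$ and add them to $R$ and $C$. A target of rank $q$ is recovered after exactly $q$ pivots, whose rows and columns contain $(m+n-q)q$ entries. The difficulty is to find the next pivot, or to be sure that there is none.

## 3 Main Results

We first find the cheapest test of whether a residual is zero, and then build completion algorithms on it. All proofs are in the appendix.

### 3.1 Optimal Observation for All Columns at Once

A set of positions is a *test set* for a class of matrices if no nonzero member of the class vanishes on it. Put $N_0=0$ and
$$N_s=\min\{mn,\lceil16\,\Phi(s)\rceil\}\qquad(s\ge1).$$
Call an ordering $\omega_1,\dots,\omega_{mn}$ of all positions *good* if, for every $s\geq1$, its first $N_s$ positions form a test set for $\mathcal M(s)$.

**Theorem 2.**

*(a) A uniformly random ordering is good with probability at least $1-2\cdot5^{-(k+t)}$.*

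*(b) Assume (2). For every set $\Omega$ of at most $\gamma^2\Phi(r)/52$ positions, some member of $\mathcal M(r)$ of rank exactly $r$ vanishes on $\Omega$.*

The terms of $\Phi$ correspond to two ways in which a matrix can hide. The logarithmic terms come from matrices supported on an unobserved rectangle. The terms proportional to the rank come from matrices whose nonzero rows and columns are observed many times, but whose factors cancel at every observed position.

From now on we fix one good ordering. It depends only on $m,n,k,t$ and serves every target.

### 3.2 Deterministic Exact Completion

> **DER: Deterministic exact recovery.**
>
> **Input:** $r,k,t$. **Initialize:** $R=C=\emptyset$.
>
> 1. Observe $\omega_1,\dots,\omega_{N_r}$.
> 2. While the residual is nonzero at an observed position, pivot there.
>
> **Output:** $\widehat M$.

**Theorem 3.** *DER recovers every $M\in\mathcal M(r)$. If $M$ has rank $q$, it observes at most*
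$$(m+n-q)q+N_r\le18\,\Phi(r)$$
*entries. Under (2), every deterministic algorithm needs more than $\gamma^2\Phi(r)/52$ observations in the worst case, even when the rank is promised to be exactly $r$.*

**Corollary 4.** *If $k\ge\beta m$ and $t\ge\beta n$ with $0<\beta\le1$, then every member of $\mathcal M(r)$ is recovered deterministically from at most $18\beta^{-1}(r+\log\frac1\beta)(m+n)$ entries.*

Both spaces matter. If $t\le r$, then $\Phi(r)=mn$, and the column-by-column algorithm of Ramazanli and Póczos has the optimal order under (2).

### 3.3 Exact Recovery with a Certified Rank

The parameter $r$ will often overestimate the true rank. Each pivot reduces the rank that may still be hidden, and so shortens the test that remains to be passed. The next algorithm uses this fact in place of the waiting period of **ERRE**. Its coin tosses affect its cost but not its output.

> **ERC: Exact recovery with a certificate.**
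>
> **Input:** $r,k,t$. **Initialize:** $R=C=\emptyset$, $\ell=0$.
>
> While $\ell<N_{r-|R|}$:
>
> 1. Increase $\ell$ by one.
> 2. Observe $\omega_\ell$ and one independent, uniformly random position.
> 3. While the residual is nonzero at an observed position, pivot there.
>
> **Output:** $\widehat M$ and its rank $|R|$.

**Theorem 5.** *ERC is errorless. Let $M$ be any member of $\mathcal M(r)$ of rank $q<r$.*

*(a) The expected number of entries of $M$ that ERC observes is at most*
$$(m+n-q)q+36\,\Phi(r-q).$$

*(b) Under (2), every certificate for $M$ has size at least*
$$\max\Big\{qm,\ qn,\ \frac{\gamma^5}{52}\,\Phi(r-q)\Big\}.$$

*Hence, for fixed $\gamma$, ERC is within a constant factor of every errorless algorithm on every such input.*

Thus the cost of certainty depends, up to constants, only on the rank of the target. The condition $q<r$ cannot be dropped, because for $q=r$ the $(m+n-r)r$ entries of the pivot rows and columns already form a certificate. Overestimating the rank by just one forces order $\Phi(1)$ observations on every input.

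The table compares the bounds for $m=n$ and $k=t$, under (2) with $\gamma$ fixed. All counts are capped at $n^2$.

| Guarantee | Observations | Source |
|---|---|---|
| Failure probability $\epsilon$ | $O\big(rn+\frac{n^2}{k^2}(r+\log\frac1\epsilon)\big)$ | Ramazanli and Póczos |
| Deterministic | order $n^2$ | Ramazanli and Póczos |
| Deterministic | $\Theta\big(\frac{n^2}{k}(r+\log\frac nk)\big)$ | Theorem 3 |
| Errorless, on each input of rank $q<r$ | $\Theta\big(qn+\frac{n^2}{k}(r-q+\log\frac nk)\big)$ | Theorem 5 |

For example, take $r$ constant and $k=\sqrt n$. Then $O(n)$ entries give the right answer with probability $0.99$. Certainty costs $\Theta(n^{3/2}\log n)$ on every input of rank below $r$.

### 3.4 Deterministic Completion of Incoherent Matrices

Coherence $\mu$ gives $k\ge m/(\mu r)$, but substituting this into Theorem 3 leads to a bound quadratic in $r$. A different count gives the correct order.

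**Theorem 6.** *Let $1\le\mu\le m/r$ and $1\le\nu\le n/r$. Consider the rank-$r$ matrices with $\mu(\mathbb U)\le\mu$ and $\mu(\mathbb V)\le\nu$, and put*
$$\Psi=\min\{mn,\ \nu rm\log(2\mu r)+\mu rn\log(2\nu r)\}.$$
*A deterministic algorithm recovers each of them from $O(\Psi)$ entries. If $\mu,\nu\ge16$, every deterministic algorithm needs more than $\Psi/320$ entries in the worst case.*

So adaptivity alone removes the $\Theta(n^2)$ barrier for deterministic designs mentioned in the introduction. On the other hand, the choice $\nu=n/r$ gives $\Psi=\Theta(mn)$. The ability of earlier adaptive algorithms to handle arbitrary row spaces therefore depends on their randomness.

## 4 Conclusion

The two sparsest vectors determine the cost of certainty up to a constant factor, both in the worst case and on each input whose rank is below the given bound.

Two limitations remain. First, our results count observations. A good ordering is easy to draw, but we give no efficient way to verify one. Second, we do not determine the optimal order when $(k+r)/m$ or $(t+r)/n$ tends to one, or when a coherence is below $16$.

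## A Properties of the Sparsity-Number

### A.1 Proof of Lemma 1

Place the rows $R$ and the columns $C$ first. Then
$$M=\begin{pmatrix}W&P\\Q&S\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&S-QW^{-1}P\end{pmatrix}.$$
Block elimination gives $\operatorname{rank}M=|R|+\operatorname{rank}E$. For $i\notin R$ and $j\notin C$, it also gives $\det M_{R\cup\{i\}:C\cup\{j\}}=\pm E_{ij}\det W$. By the formula for $\widehat M$, the columns of $E$ are combinations of columns of $M$, and likewise for the rows. ∎

In particular, if $M\in\mathcal M(r)$, then $E\in\mathcal M(r-|R|)$.

### A.2 Robust factors

Call an $m\times q$ matrix $X$ *$k$-robust* if $\|Xw\|_0\ge k$ for all $w\neq0$. Equivalently, for every set $T$ of $k-1$ rows, the rows outside $T$ span $\mathbb R^q$. We use three consequences of the definition.

- A product $XY^{\top}$ with inner dimension $q$ is a rank-$q$ member of $\mathcal M(q)$ exactly when $X$ is $k$-robust and $Y$ is $t$-robust.
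- Robustness is witnessed by finitely many nonzero minors, so it survives small perturbations.
- Take the rows $(1,i,\dots,i^{q-1})$ at any $k+q-1$ indices $i$, and zero rows elsewhere. Any $q$ of the nonzero rows are independent, so this *Vandermonde factor* is $k$-robust.

The sum of two subspaces can contain a much sparser vector than either of them. The next lemma shows that rescaling coordinates prevents this in the case we need.

**Lemma 7.** *Let $X\in\mathbb R^{m\times q}$ and $X'\in\mathbb R^{m\times s}$ be $k$-robust. Suppose that $X_{R:}$ is nonsingular and $X'_{R:}=0$ for some set $R$ of $q$ rows. Then $[X\ \ DX']$ is $k$-robust for some diagonal matrix $D$.*

*Proof.* Fix a set $T$ of $k-1$ rows. The rows of $X$ in $R\setminus T$ are independent, and those outside $T$ span $\mathbb R^q$. So $R\setminus T$ extends to a set $R_1$, disjoint from $T$, with $X_{R_1:}$ nonsingular.

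The set $T\cup R_1$ has $k-1+q$ elements and contains $R$. Hence $(T\cup R_1)\setminus R$ has $k-1$ elements, and the rows of $X'$ outside it span $\mathbb R^s$. Since $X'_{R:}=0$, there is a set $R_2$, disjoint from $T\cup R_1$, with $X'_{R_2:}$ nonsingular.

The minor of $[X\ \ DX']$ on the rows $R_1\cup R_2$ is a polynomial in the diagonal of $D$. When that diagonal is the indicator of $R_2$, the submatrix is block triangular with nonsingular diagonal blocks. So the polynomial is nonzero. Choose $D$ at which the product of these polynomials over all $T$ does not vanish. ∎

**Lemma 8.** *Every certificate for a rank-$q$ member of $\mathcal M(r)$ contains at least $q$ positions in each column and in each row.*

*Proof.* Write $M=XY^\top$ with robust factors. Suppose that column $j$ contains fewer than $q$ positions of the certificate. Some $w\ne0$ makes $Xw$ vanish at those positions. Add $\eta w^\top$ to row $j$ of $Y$. For small $\eta\neq0$ the new factor is still $t$-robust. The product changes by $\eta Xwe_j^\top$, which is nonzero and vanishes on the certificate. This is a contradiction. Rows are symmetric. ∎

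## B Proof of Theorem 2

### B.1 Upper bound

We use Bézout's inequality in the following form (Heintz, 1983). Let $Z\subseteq\mathbb C^d$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\delta$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{f=0\}$, if there are any, have dimension $\dim Z-1$, and their degrees sum to at most $\delta\deg Z$.

**Lemma 9.** *Let $(f_\omega)_{\omega\in I}$ be a finite family of polynomials on $\mathbb C^d$ of degree at most $\delta$, where $\delta\ge1$. Call a point heavy if at least $\alpha|I|$ members of the family are nonzero at it. Draw $N$ indices from $I$ independently and uniformly. The probability that the drawn polynomials have a heavy common zero is at most $(2\delta)^de^{-\alpha N/2}$.*

*Proof.* We may assume that a heavy point exists. We maintain a finite list of irreducible varieties. Each contains a heavy point, and together they contain all heavy common zeros of the polynomials drawn so far. Initially the list consists of $\mathbb C^d$. Give a variety $Z$ the weight $(2\delta)^{\dim Z}\deg Z$.

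When $f_\omega$ is drawn, treat each listed $Z$ as follows. If $f_\omega$ vanishes identically on $Z$, keep $Z$. Otherwise replace $Z$ by those components of $Z\cap\{f_\omega=0\}$ that contain a heavy point. By Bézout's inequality, their total weight is at most half the weight of $Z$.

Since $Z$ contains a heavy point, the second case has conditional probability at least $\alpha$. After $N$ draws, the expected total weight is therefore at most $(2\delta)^d(1-\alpha/2)^N$. A nonempty list has weight at least one, so Markov's inequality finishes the proof. ∎

*Proof of Theorem 2(a).* Draw positions independently and uniformly, and list them in order of first appearance. This gives a uniformly random ordering whose first $N$ positions include the first $N$ draws. Fix $s\geq1$. If $N_s=mn$, there is nothing to prove. Otherwise $N=N_s$ satisfies
$$\frac{Nt}{4mn}\ge4s+4\log\frac mk,\qquad \frac{Nk}{4mn}\ge4s+4\log\frac nt.\tag{3}$$

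*Step 1: fixed supports.* Let $E\in\mathcal M(s)$ be nonzero. Let $A$ and $B$ be its sets of nonzero rows and columns, of sizes $a\ge k$ and $b\ge t$. Each nonzero row has at least $t$ nonzero entries, and each nonzero column has at least $k$. Thus
$$\|E\|_0\ge(at+bk)/2.$$

Write $E=XY^\top$ with inner dimension $s$, where $X$ is supported on the rows $A$ and $Y$ on the rows $B$. For fixed $A$ and $B$, the $mn$ entries of $XY^\top$ are polynomials of degree at most two in $s(a+b)$ variables. By Lemma 9, the probability that some such $E$ vanishes on all $N$ draws is at most
$$4^{s(a+b)}\exp\Big(-\frac{N(at+bk)}{4mn}\Big).$$

*Step 2: all supports.* There are at most $(em/k)^a(en/t)^b$ choices of $A$ and $B$ with these sizes. So the draws fail to form a test set for $\mathcal M(s)$ with probability at most
$$\sum_{a\ge k}\Big(\frac{em}{k}\,4^se^{-Nt/(4mn)}\Big)^a\ \sum_{b\ge t}\Big(\frac{en}{t}\,4^se^{-Nk/(4mn)}\Big)^b.$$
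By (3), each base is at most $e\cdot4^se^{-4s}\le(4/e^3)^s\le5^{-s}$. The product is therefore at most $\frac{25}{16}5^{-s(k+t)}$. Since $k+t\ge2$, the sum over all $s\ge1$ is at most $2\cdot5^{-(k+t)}$. ∎

### B.2 Lower bound

The first construction hides a matrix by cancellation.

**Lemma 10.** *Assume (2), and let $|\Omega|\le\frac{\gamma^2r}{3(t+r)}\,mn$. Then a rank-$r$ member of $\mathcal M(r)$ vanishes on $\Omega$.*

*Proof.*

*Step 1: the right factor.* Let $b=t+r-1$, and let $B$ consist of the $b$ columns that contain the fewest positions of $\Omega$. Each of them contains at most
$$\frac{|\Omega|}{n-b+1}\le\frac{|\Omega|}{\gamma n}\le d:=\frac{\gamma rm}{3b}$$
positions. Let $Y$ be the $n\times r$ Vandermonde factor supported on $B$, with rows $y_j$. It is $t$-robust. For $i\in[m]$, put
$$S_i=\{j\in B:(i,j)\in\Omega\},\qquad F_i=\operatorname{span}\{y_j:j\in S_i\}.$$
If the rows of $X$ satisfy $x_i\in F_i^\perp$, then $XY^\top$ vanishes on $\Omega$. It remains to make such an $X$ $k$-robust.

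*Step 2: a nonzero vector $w$ lies in $F_i$ for at most $\gamma m$ indices $i$.* Since $\sum_i|S_i|\le bd$, at most $2bd/r=2\gamma m/3$ indices have $|S_i|>r/2$.

Consider the indices with $|S_i|\le r/2$ and $w\in F_i$. For any two of them, $i$ and $i'$, the vectors $y_j$ with $j\in S_i\cup S_{i'}$ are independent, as there are at most $r$ of them. So the two expansions of $w$ coincide. A column $j$ with a nonzero coefficient in this common expansion belongs to all of these sets $S_i$. Hence there are at most $d$ such indices. Finally, $d\le\gamma m/3$ because $b\ge r$.

By (2), it follows that $w\notin F_i$ for at least $k+r$ indices $i$.

*Step 3: the left factor.* Fix a set $T$ of $k-1$ rows. Suppose that we have chosen fewer than $r$ indices outside $T$, with independent vectors $x_i\in F_i^\perp$. Take $w\ne0$ orthogonal to these vectors. By Step 2, some unused index $i\notin T$ has $w\notin F_i$. Then some $x_i\in F_i^\perp$ has $\langle x_i,w\rangle\neq0$, and it is independent of the earlier vectors. Repeating this gives $r$ independent rows outside $T$.

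Thus, for each $T$, some $r\times r$ minor of $X$ avoiding $T$ is a nonzero polynomial on the real vector space $\prod_iF_i^\perp$. At a point where the product of these polynomials is nonzero, $X$ is $k$-robust. ∎

The second construction uses an unobserved rectangle, found by the classical averaging argument.

**Lemma 11.** *Let $|\Omega|\le pmn$ with $p\le\gamma/4$, and let $b\le(1-\gamma)n$ be a positive integer. Some rectangle with $b$ columns and at least $\frac m2e^{-4pb/\gamma}$ rows is disjoint from $\Omega$.*

*Proof.* At least $m/2$ rows contain at most $2pn$ positions of $\Omega$. Choose $b$ columns uniformly, one at a time and without replacement. At least $\gamma n$ columns are available at each choice. So each of those rows has no position of $\Omega$ in the chosen columns with probability at least $(1-2p/\gamma)^b\ge e^{-4pb/\gamma}$. Take expectations. ∎

*Proof of Theorem 2(b).* Suppose that no rank-$r$ member vanishes on $\Omega$, and put $p=|\Omega|/(mn)$. We show that $|\Omega|>\gamma^2\Phi(r)/52$. Lemma 10 and its transpose give
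$$p>\frac{\gamma^2}{6}\min\Big\{1,\frac rt\Big\},\qquad p>\frac{\gamma^2}{6}\min\Big\{1,\frac rk\Big\}.\tag{4}$$
If $r\ge\min\{k,t\}$ or $p>\gamma/4$, the claim follows from $\Phi(r)\le mn$. Assume that neither holds.

Every $(k+r-1)\times(t+r-1)$ rectangle meets $\Omega$, because it supports a product of two Vandermonde factors. Its sides are at most $2k$ and $2t$. Lemma 11 therefore gives $\frac m2e^{-8pt/\gamma}<2k$, that is,
$$\log\frac mk<\frac{8pt}\gamma+\log4.$$
Using $\log4\le2r$ and (4), we get
$$\frac{r+\log(m/k)}{t}<\frac{3r}{t}+\frac{8p}{\gamma}<\frac{26p}{\gamma^2}.$$
Adding the transposed inequality gives $\Phi(r)<52|\Omega|/\gamma^2$. ∎

## C Proof of Theorem 3 and Corollary 4

When DER stops, its residual belongs to $\mathcal M(r)$ and vanishes on a test set. So the residual is zero, and exactly $q$ pivots were made.

The number $(m+n-q)q$ is at most $mn$, and also at most $r(m+n)\le mn(r/t+r/k)$. It is therefore at most $\Phi(r)$. Since $\Phi(s)\ge1$, we also have $N_s\le17\Phi(s)$ for all $s\ge1$. This proves the upper bound. Corollary 4 follows by substitution.

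For the lower bound, suppose that a deterministic algorithm makes at most $Q\le\gamma^2\Phi(r)/52$ observations on every rank-$r$ member. Answer zero until it stops or has made $Q$ observations. By Theorem 2(b), these answers agree with some rank-$r$ member $E$, and hence also with $2E$. The algorithm must then stop with the same output on both inputs, so it fails on one of them. ∎

## D Proof of Theorem 5

*Step 1: correctness.* When ERC stops, its residual lies in $\mathcal M(r-|R|)$ and vanishes on the first $N_{r-|R|}$ positions of a good ordering. So the residual is zero. The number of iterations is always at most $N_r\le mn$.

*Step 2: expected cost.* A residual of rank $j\ge1$ has at least $t+j-1$ nonzero columns. Indeed, its row space contains a nonzero vector that vanishes on any prescribed $j-1$ of them, and that vector has at least $t$ nonzero coordinates. Each nonzero column has at least $k$ nonzero entries. So an iteration that starts with residual rank $j$ makes a pivot with conditional probability at least $k(t+j-1)/(mn)$.

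Let $\tau$ be the iteration in which the last pivot is made, with $\tau=0$ if $q=0$. Since $t+q-1\le n$,
$$\mathbb E\,\tau\le\frac{mn}{k}\sum_{j=1}^q\frac1{t+j-1}\le\frac{mn}{k}\Big(1+\log\frac nt\Big).$$
Also $\tau\le mn$, so $\mathbb E\,\tau\le\Phi(1)\le\Phi(r-q)$.

ERC stops after $\max\{\tau,N_{r-q}\}$ iterations. Apart from pivots, it observes at most two entries in each. Its expected cost is thus at most
$$(m+n-q)q+2\Phi(r-q)+2N_{r-q}\le(m+n-q)q+36\,\Phi(r-q).$$
This proves (a).

*Step 3: hiding a second matrix behind $M$.* Let $\Omega$ be a certificate for $M$. Lemma 8 gives $|\Omega|\ge q\max\{m,n\}$.

Write $M=XY^\top$ with robust factors. Choose sets $R$ and $C$ of size $q$ such that $X_{R:}$ and $Y_{C:}$ are nonsingular. Delete the rows $R$ and the columns $C$ from the grid of positions. The remaining grid has size $m'\times n'$, where $m'=m-q$ and $n'=n-q$. Put $s=r-q$, and let $\Phi'$ be the function $\Phi$ for this smaller grid.

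Condition (2) holds for $m',n',s$, because
$$k+s\le(1-\gamma)m-q\le(1-\gamma)m',$$
and likewise for the columns.

Suppose that $|\Omega|\le\gamma^2\Phi'(s)/52$. Apply Theorem 2(b) on the smaller grid and pad the result with zeros. This gives a rank-$s$ matrix $E=X'Y'^\top$ that vanishes on $\Omega$. Its factors are $k$-robust and $t$-robust, and they satisfy $X'_{R:}=0$ and $Y'_{C:}=0$.

By Lemma 7, there are diagonal matrices $D_1,D_2$ such that $[X\ \ D_1X']$ is $k$-robust and $[Y\ \ D_2Y']$ is $t$-robust. (If $q=0$, take identity matrices.) Hence
$$M'=[X\ \ D_1X']\,[Y\ \ D_2Y']^\top=M+D_1ED_2$$
belongs to $\mathcal M(r)$ and has rank $r$. It differs from $M$ but agrees with $M$ on $\Omega$, a contradiction. Therefore $|\Omega|>\gamma^2\Phi'(s)/52$.

*Step 4: comparing the two grids.* By (2), $m'\ge\gamma m$ and $n'\ge\gamma n$. Since $s+\log(m'/k)\ge1$ and $1+\log(1/\gamma)\le1/\gamma$,
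$$s+\log\frac mk\le s+\log\frac{m'}k+\log\frac1\gamma\le\frac1\gamma\Big(s+\log\frac{m'}k\Big).$$
The same holds for the columns. Hence $\Phi'(s)\ge\gamma^3\Phi(s)$, which proves (b). ∎

## E Proof of Theorem 6

Put $g=\mu r$ and $h=\nu r$.

### E.1 Upper bound

Let $\mathcal L$ be the class of all matrices whose column and row spaces satisfy
$$\|\mathcal P_{\mathbb U}e_i\|^2\le g/m\quad\text{for all }i,\qquad \|\mathcal P_{\mathbb V}e_j\|^2\le h/n\quad\text{for all }j.$$
These inequalities pass to subspaces, so $\mathcal L$ contains every residual of the target. DER is therefore correct if its first step observes any test set for $\mathcal L$. Its pivots cost $(m+n-r)r=O(\Psi)$ entries.

The full grid is a test set. It remains to show that
$$N=\big\lceil28\big(hm\log(2g)+gn\log(2h)\big)\big\rceil$$
independent uniform positions form a test set with positive probability.

*Step 1: sparse bases.* Let $E\in\mathcal L$ have rank $q\ge1$, and put $z=\|E\|_0$. Taking traces of the projectors gives $q\le\min\{g,h\}$.

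Let $Q$ be an $m\times q$ orthonormal basis of the column space. By the Cauchy–Binet formula, the numbers $\det(Q_{R:})^2$ form a probability distribution on the sets $R$ of $q$ rows. The same formula gives
$$\Pr(i\notin R)=\det(I-Q_{i:}^\top Q_{i:})=1-\|Q_{i:}\|^2.$$
So each row is selected with probability at most $g/m$. By averaging, some row basis $R$ of $E$ has
$$b:=\|E_{R:}\|_0\le zg/m.$$
Likewise, some column basis $C$ has $a:=\|E_{:C}\|_0\le zh/n$. Consequently,
$$\frac z{mn}\ge\frac12\Big(\frac a{hm}+\frac b{gn}\Big).\tag{5}$$

Every vector $u$ of the column space satisfies $u_i^2\le(g/m)\|u\|^2$ for all $i$. A nonzero one therefore has at least $m/g$ nonzero coordinates. Thus $a\ge qm/g\ge q$, and similarly $b\ge qn/h\ge q$.

*Step 2: parametrization.* Put $X=E_{:C}$ and $Y^\top=E_{R:}$. The matrix $X_{R:}$ is nonsingular, and Lemma 1 gives
$$X\operatorname{adj}(X_{R:})\,Y^\top=\det(X_{R:})\,E.\tag{6}$$
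Define the *type* of $E$ to consist of $q$, the supports of $X$ and $Y$, and the set $R$. The set $R$ is a subset of the at most $a$ nonzero rows of $X$. So the number of types with given $q,a,b$ is at most
$$2^a\binom{mq}a\binom{nq}b\le(2eg)^a(eh)^b.$$

For a fixed type, the entries of the left side of (6) are polynomials of degree at most $q+1$ in $a+b$ variables. At the point that describes $E$, they vanish exactly where $E$ does.

*Step 3: union bound.* Apply Lemma 9 to each type, with $\alpha$ equal to the right side of (5). Since $2(q+1)\le4\min\{g,h\}$, the total failure probability is at most
$$\sum_{q\ge1}\ \sum_{a,b\ge q}\big(8eg^2e^{-N/(4hm)}\big)^a\big(4eh^2e^{-N/(4gn)}\big)^b.$$
By the choice of $N$, the two exponentials are at most $(2g)^{-7}$ and $(2h)^{-7}$. Both bases are then at most $1/5$. The sum is at most $\frac{25}{16}\sum_{q\ge1}25^{-q}<1$. ∎

### E.2 Lower bound

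In this part, put $k=\lceil m/g\rceil\le2m/g$ and $t=\lceil n/h\rceil\le2n/h$. Since $\mu,\nu\ge16$, we have $rk\le m/8$ and $rt\le n/8$.

Take $r$ rectangles of size $k\times t$, no two of which share a row or a column. The matrix equal to one on these rectangles and zero elsewhere has rank $r$. Its coherences are $m/(rk)\le\mu$ and $n/(rt)\le\nu$.

We claim that the rectangles can be chosen to avoid any set $\Omega$ of density
$$p\le\min\Big\{\frac1{16},\ \frac{h\log(2g)}{160\,n}\Big\}.$$
Choose them one at a time. At each stage, the unused rows and columns form a grid of size at least $\frac78m\times\frac78n$, in which $\Omega$ has density at most $2p\le1/8$. Apply Lemma 11 to this grid with $\gamma=1/2$. It gives a rectangle disjoint from $\Omega$ with $t$ columns and at least $\frac m4e^{-16pt}$ rows. Since $g\ge16$,
$$16pt\le\tfrac15\log(2g)\le\log(g/8).$$
The number of rows is therefore at least $2m/g\ge k$, which proves the claim.

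The claim covers every $\Omega$ with $|\Omega|\le\min\{mn/16,\ hm\log(2g)/160\}$. Its transpose covers every $\Omega$ with $|\Omega|\le\min\{mn/16,\ gn\log(2h)/160\}$. If $|\Omega|\le\Psi/320$, at least one of the two applies, so some admissible matrix $E$ vanishes on $\Omega$. As in Appendix C, a deterministic algorithm with at most $\Psi/320$ observations then fails to distinguish $E$ from $2E$. ∎
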